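# The sampled relaxed linear program is risk-seeking on linear Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed linear program (RLP) of Martinelli, Gargiani and Lygeros returns the optimal policy of a stochastic linear quadratic problem. Its data-driven version keeps $N$ sampled constraints and estimates each expectation from $M$ transitions. We ask which controller this version learns. We assume a positive definite quadratic cost, Gaussian noise of covariance $\sigma^2I$, a quadratic basis, independent roll-outs, and bounded sampling densities that cover an explicit compact set. For a system with $m$ inputs and $N(\sigma^2/M)^{m/4}\to\infty$, we prove that the answer is the *risk-seeking* linear exponential quadratic Gaussian controller, whose risk parameter solves an explicit scalar equation. The distance from the learned $q$-matrix to the risk-seeking one is negligible compared with its distance to the optimal one. In particular, adding constraints can destabilize the closed loop. The classical linear program, with its data-free constraints imposed exactly, obeys the same law with its own parameter. For scalar states and costs without cross terms, the relaxation makes this parameter strictly smaller.

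**Keywords:** Approximate dynamic programming, Data-driven control, Linear programming, Risk-sensitive control

## 1 Introduction

Sequential decision problems have been written as linear programs (LPs) since the work of Manne in 1960 [12]. The formulation becomes a tool for approximate dynamic programming once the unknown function is confined to a finite basis [5] and the constraints are sampled [6]. Programs for the $q$-function [2,4] allow one to extract a policy without a model, but for stochastic systems they need the value function as a second unknown. Martinelli, Gargiani and Lygeros [14] removed this unknown by exchanging the expectation and the infimum in the Bellman operator. They proved that the resulting *relaxed linear program* (RLP) still yields the optimal policy of a linear quadratic (LQ) problem, a result extended to affine systems in [13].

These guarantees concern exact expectations. The program solved in the experiments of [14] has $N$ constraints, each with its own Monte Carlo average over $M$ transitions. For programs of this kind, the closest results are upper bounds on the error [17,19]. It is also understood that noise acts on one side, because the luckiest samples give the tightest constraints [20]. Limit theorems are available for a fixed number of averaged constraints [11], and boundedness of sampled programs is studied in [7,15]. To our knowledge, it has not been asked *which control problem the sampled RLP solves*.

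We show that, for linear systems with Gaussian noise, it solves the linear exponential quadratic Gaussian (LEQG) problem of Jacobson [9], in the discounted form of Hansen and Sargent [8] and with the risk-seeking sign. The duality between exponential costs and relative entropy constraints is classical in robust control [16]. Optimistic LQ problems with a fictitious input and a scalar multiplier are used for exploration in [1]. In those works the designer chooses to distort the noise. Here the distortion is produced by the sampling, and our task is to identify it.

Under Assumptions 1 and 2 below, and as the effective number of constraints grows, the contributions are:

- Identification of the solution to the sampled RLP with a risk-seeking LEQG $q$-function, up to an explicit constant and with vanishing relative error, for any sequence of batch sizes, including $M=1$;
- Matching upper and lower bounds on its error, and an example with an explicit destabilization threshold;
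- The same identification for the classical LP with its data-free constraints imposed exactly, and a proof that the RLP is the less biased of the two for scalar states without cross terms in the cost.

We begin by fixing the setting and the sampled program.

## 2 The sampled linear program

### 2.1 Mathematical preliminaries

We write $|y|_W^2=y^\top Wy$ and use $\|\cdot\|$ for the spectral norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on the fixed data $A,B,L,\gamma,C,\bar\sigma$ and the sampling densities introduced below. An event holds *with high probability* (w.h.p.) if its probability tends to one. We use the following result of Chatterjee and Diaconis [3, Thm. 1.1].

**Theorem 1.** *Let $\omega_1,\dots,\omega_N$ be i.i.d. with law $\mathbb P$. Let $\tilde{\mathbb P}$ have density $W$ with respect to $\mathbb P$, and set $\kappa=\tilde{\mathbb E}\log W$. If $t=\log N-\kappa\ge0$, then for every $f\in L^2(\tilde{\mathbb P})$,*
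$$\mathbb E\Big|\frac1N\sum_{i=1}^NW(\omega_i)f(\omega_i)-\tilde{\mathbb E}f\Big|\le(\tilde{\mathbb E}f^2)^{1/2}\Big(e^{-t/4}+2\,\tilde{\mathbb P}(\log W>\kappa+t/2)^{1/2}\Big).$$

### 2.2 Stochastic linear quadratic control

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$, $z=(x,u)\in\mathbb R^d$ and $F=[A\ \ B]$. We consider
$$x^+=Fz+\xi,\qquad \ell(z)=z^\top Lz,$$
with discount factor $\gamma\in(0,1)$. As in [14], the unknown and the objective are
$$q(z)=z^\top Qz+e,\qquad J(q)=\operatorname{Tr}(QC)+e,$$
where $C$ is the covariance of a zero-mean relevance measure. The symmetric matrix $Q$ has blocks $q_{xx},q_{xu},q_{uu}$. If $Q\succ0$, its greedy gain is $K_Q=-q_{uu}^{-1}q_{xu}^\top$, and $Q/q_{uu}$ denotes its Schur complement.

**Assumption 1.** The pair $(\sqrt\gamma A,\sqrt\gamma B)$ is stabilizable, $F\ne0$, $L\succ0$, $C\succ0$, and $\xi\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le\bar\sigma$.

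A covariance $\sigma^2\Sigma$ with fixed $\Sigma\succ0$ reduces to this case by a change of state coordinates. Let $Q^*$ be the matrix of the optimal $q$-function, $P^*=Q^*/q^*_{uu}$ and $K^*=K_{Q^*}$. The RLP maximizes $J(q)$ subject to $q(z)\le\ell(z)+\gamma\mathbb E\,q(Fz+\xi,w)$ for all $z$ and $w$. By [14, Thms. 2 and 3], its solution has matrix $Q^*$, whatever $C$ and $\sigma$ are.

### 2.3 Roll-outs and sampled constraints

For $i=1,\dots,N$, draw a pair $z_i$, an input $w_i$ and $M$ successors $x_{ij}^+=Fz_i+\xi_{ij}$. All the variables $z_i,w_i,\xi_{ij}$ are independent, and the records $\omega_i=(z_i,w_i,\xi_{i1},\dots,\xi_{iM})$ are identically distributed. The *sampled RLP* is
$$\sup_{Q,e}\ J(q)\quad\text{s.t.}\quad q(z_i)\le\ell(z_i)+\frac\gamma M\sum_{j=1}^Mq(x_{ij}^+,w_i),\quad i=1,\dots,N.\tag{1}$$
The version that imposes each constraint for every $w$ is treated in Section 5.

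For a noise law with mean $\mu$ and covariance $\sigma^2V$, the slack of the relaxed Bellman inequality is
$$s_q(z,w,\mu,V)=\ell(z)-q(z)+\gamma q(Fz+\mu,w)+\gamma\sigma^2\operatorname{Tr}(q_{xx}V).$$
Let $\mu_i$ and $\sigma^2V_i$ be the mean and covariance of the empirical law of $\xi_{i1},\dots,\xi_{iM}$. The $i$-th constraint then reads $s_q(\omega_i):=s_q(z_i,w_i,\mu_i,V_i)\ge0$.

## 3 The risk-seeking linear program

Assumption 1 is in force from now on. We first write the discounted LEQG recursion [8] for $q$-functions.

**Definition 1.** The risk-seeking Bellman operator with parameter $\theta>0$ is
$$\mathcal F_\theta q(z)=\ell(z)-\frac{2\gamma\sigma^2}{\theta}\log\mathbb E\exp\Big(-\frac{\theta}{2\sigma^2}\inf_wq(Fz+\xi,w)\Big).$$

A Gaussian integration shows that a quadratic with $Q\succ0$ is a fixed point of $\mathcal F_\theta$, for a suitable $e$, exactly when
$$Q=L+\gamma F^\top DF,\qquad D=(P^{-1}+\theta I)^{-1},\qquad P=Q/q_{uu}.\tag{2}$$
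Set
$$K=K_Q,\qquad H=-\theta DF,\qquad T=\begin{bmatrix}I\\K\end{bmatrix}(F+H),\qquad b=\frac{\theta}{1+\theta}.$$
Completing the square gives
$$|Fz+\mu|_P^2+|\mu|^2/\theta=|Fz|_D^2+|\mu-Hz|^2_{P+I/\theta}.\tag{3}$$
Hence (2) is the Riccati equation of the deterministic problem
$$z^\top Qz=\min\Big\{\sum_{k\ge0}\gamma^k\Big(\ell(z_k)+\frac\gamma\theta|\mu_k|^2\Big)\ :\ z_0=z,\ x_{k+1}=Fz_k+\mu_k\Big\},\tag{4}$$
in which the noise is a second, cooperative input. This problem is controllable and its cost is positive definite. By standard Riccati theory [10], (2) has a unique positive definite solution $Q_\theta$, and the minimum is attained by $\mu_k=Hz_k$, $z_{k+1}=Tz_k$. At $\theta=0$, the unique positive definite solution of (2) is $Q^*$.

We drop the subscript $\theta$ on $P,D,K,H,T$ when no confusion arises. Primes denote quantities at a second parameter $\theta'$.

**Proposition 1.** *For $\theta>\theta'>0$:*

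1. *$L\preceq Q_\theta\preceq Q_{\theta'}\preceq Q^*$, $\ \sum_k\gamma^k\|T^k\|^2\lesssim1$, $\ \|H\|\asymp b$ and $\|Q_\theta-L\|\lesssim1/\theta$;*
2. *$\|Q_\theta-Q_{\theta'}\|\lesssim b-b'\lesssim\|H-H'\|$;*
3. *$\lambda_{\min}(P^*-D)\gtrsim b$ and $\|Q^*-Q_\theta\|\asymp b$.*

*Proof.* (1) The ordering follows from (4). The eigenvalues of $Q_\theta$, of its diagonal blocks and of $P$ therefore lie in $[\lambda_{\min}(L),\|Q^*\|]$, and $K$ is bounded. Moreover, (4) gives $\sum_k\gamma^k(T^k)^\top LT^k\preceq Q^*$. The last two claims hold because all eigenvalues of $\theta D=I-(I+\theta P)^{-1}$ are $\asymp b$.

(2) Using the minimizer for $\theta$ in the problem for $\theta'$ gives
$$\|Q_{\theta'}-Q_\theta\|\lesssim\Big(\frac1{\theta'}-\frac1\theta\Big)b^2=(b-b')\frac b{b'}.$$
The first inequality follows by splitting $[b',b]$ into intervals whose endpoints have ratio at most 2. For the second, multiply (4) by $\theta$ and minimize over the initial input, to get $\theta P-\theta'P'\succeq(\theta-\theta')\lambda_{\min}(L)I$. Then
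$$H'-H=(I+\theta'P')^{-1}(\theta P-\theta'P')(I+\theta P)^{-1}F$$
has norm $\gtrsim(\theta-\theta')/((1+\theta)(1+\theta'))=b-b'$.

(3) As $\theta'\downarrow0$, $Q_{\theta'}$ increases to a positive definite solution of (2) with parameter 0, that is, to $Q^*$. Part 2 thus gives $\|Q^*-Q_\theta\|\lesssim b$. Conversely, $Q^*-Q_\theta=\gamma F^\top(P^*-D)F$, and $P^*-D\succeq P-D=\theta DP$, whose eigenvalues are $\asymp b$. ∎

Next, we attach an entropy level to each $\theta$. The relative entropy of $\mathcal N(\mu,\sigma^2V)$ with respect to the true noise law is
$$\mathcal I(\mu,V)=\frac{|\mu|^2}{2\sigma^2}+\frac12(\operatorname{Tr}V-n-\log\det V).$$
With $\Pi=[I\ \ 0]^\top$, define
$$X=\Pi^\top Q_\theta\Pi,\qquad S=(I+\theta X)^{-1},\qquad Z=(1-\gamma)C+\gamma TZT^\top+\gamma\sigma^2\Pi S\Pi^\top.\tag{5}$$
By Proposition 1, the Lyapunov equation has a unique solution $Z=Z_\theta$, which satisfies $Z\succeq(1-\gamma)C$ and $\|Z\|\lesssim1$. Let
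$$R(\theta)=\frac{\operatorname{Tr}(HZH^\top)}{2\sigma^2}+\frac12(\operatorname{Tr}S-n-\log\det S).\tag{6}$$
This is the average of $\mathcal I(Hz,S)$ when $z$ has second moment $Z$. For $\rho>0$, let
$$q_{\theta,\rho}(z)=z^\top Q_\theta z+e_{\theta,\rho},\qquad e_{\theta,\rho}=\frac{\gamma\sigma^2}{(1-\gamma)\theta}\big(\log\det(I+\theta X)-2\rho\big).\tag{7}$$
This function differs from the fixed point of $\mathcal F_\theta$ by a constant. By (2) and (3), the slack of $q=q_{\theta,\rho}$ satisfies
$$\frac{s_q(z,w,\mu,V)}\gamma=|w-K(Fz+\mu)|^2_{q_{uu}}+|\mu-Hz|^2_{P+I/\theta}+\frac{\sigma^2}\theta\Big[2\rho-\frac{|\mu|^2}{\sigma^2}+\theta\operatorname{Tr}(XV)+\log\det S\Big].\tag{8}$$

Now consider the program that imposes the relaxed Bellman inequality for all Gaussian noise laws in an entropy ball:
$$\sup_{Q,e}\ J(q)\quad\text{s.t.}\quad s_q(z,w,\mu,V)\ge0\quad\text{for all }z,w,\mu\text{ and }V\succ0\text{ with }\mathcal I(\mu,V)\le\rho.\tag{9}$$

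**Theorem 2.** *The function $R$ is an increasing bijection of $(0,\infty)$, and for $\theta>\theta'>0$,*
$$b^2\lesssim\sigma^2R(\theta)\lesssim\log(1+\theta^2),\qquad\sigma^2\big(R(\theta)-R(\theta')\big)\gtrsim b\,(b-b').\tag{10}$$
*For each $\rho>0$, all the functions $q_{\theta,\rho}$ are feasible for (9), and the one with $R(\theta)=\rho$ is optimal.*

*Proof.* (i) *Feasibility.* For $V\succ0$, the bracket in (8) equals
$$2\big(\rho-\mathcal I(\mu,V)\big)+\operatorname{Tr}(S^{-1}V)-n-\log\det(S^{-1}V).$$
It is therefore at least $2(\rho-\mathcal I(\mu,V))$, with equality at $V=S$.

(ii) *Optimality.* Let $\rho=R(\theta)$. We use a rank-one decomposition of the type in [18]. There is an orthonormal basis $o_1,\dots,o_d$ in which $Z^{1/2}H^\top HZ^{1/2}$ has constant diagonal. Indeed, choose a unit vector whose Rayleigh quotient is the mean eigenvalue, and repeat on its orthogonal complement. Define the *contact points*
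$$\bar z_k=\sqrt d\,Z^{1/2}o_k,\qquad\bar\mu_k=H\bar z_k,\qquad\bar w_k=K(F+H)\bar z_k.$$
They satisfy
$$\frac1d\sum_k\bar z_k\bar z_k^\top=Z,\qquad\bar z_k^\top Z^{-1}\bar z_k=d,\qquad\mathcal I(\bar\mu_k,S)=\rho.$$
Since $(F\bar z_k+\bar\mu_k,\bar w_k)=T\bar z_k$, equation (5) gives, for every quadratic $q$,
$$\frac1d\sum_ks_q(\bar z_k,\bar w_k,\bar\mu_k,S)=\operatorname{Tr}(LZ)-(1-\gamma)J(q)=(1-\gamma)\big(J(q_{\theta,\rho})-J(q)\big).\tag{11}$$
The second equality holds because, by (8), all $d$ slacks vanish at $q_{\theta,\rho}$. The left-hand side is nonnegative for every feasible $q$, so $q_{\theta,\rho}$ is optimal.

(iii) *Estimates.* We have $\operatorname{Tr}(HZH^\top)\asymp b^2$. Each eigenvalue $t$ of $\theta X$ contributes $\log(1+t)-t/(1+t)\asymp\log(1+t^2)$ to the parenthesis in (6). Hence
$$\sigma^2R(\theta)\asymp b^2+\sigma^2\log(1+\theta^2).$$
This proves the first part of (10), and shows that $R$ tends to $0$ and $\infty$ at the endpoints. Continuity follows from Proposition 1.

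Let $\rho=R(\theta)$ and $\rho'=R(\theta')$. Apply (11) to $q_{\theta',\rho}$ and keep only the second square in (8):
$$J(q_{\theta,\rho})-J(q_{\theta',\rho})\gtrsim\operatorname{Tr}\big((P'+I/\theta')(H-H')Z(H-H')^\top\big)\gtrsim\frac{(b-b')^2}{b'}.$$
By (i) and (ii), we also have $J(q_{\theta',\rho'})-J(q_{\theta,\rho'})\ge0$. Adding the two inequalities and using (7),
$$\sigma^2(\rho-\rho')\Big(\frac1{\theta'}-\frac1\theta\Big)\gtrsim\frac{(b-b')^2}{b'}.$$
Since $1/\theta'-1/\theta=(b-b')/(bb')$, this is the second part of (10). ∎

For $\rho=R(\theta)$, the first part of (10) and the bound $|\log\det S|\lesssim\log(1+\theta)$ imply
$$b\asymp\min\{1,\sigma\sqrt\rho\},\qquad\frac{\sigma^2\rho}\theta\big(1+|\log\det S|\big)\lesssim b.\tag{12}$$
We will also perturb the objective. We write $R_{C'}$ and $J_{C'}$ when $C$ is replaced by $C'$. All the estimates above are uniform over $C/2\preceq C'\preceq2C$.

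**Proposition 2.** *Let $0<\varepsilon\le1/4$, $(1-\varepsilon)C\preceq C'\preceq(1+\varepsilon)C$ and $(1-\varepsilon)\rho\le\rho'\le\rho$. If $R(\theta)=\rho$ and $R_{C'}(\theta')=\rho'$, then $\|Q_{\theta'}-Q_\theta\|\lesssim\sqrt\varepsilon\,b$.*

*Proof.* By (5) and (6), $R_{C'}(\theta')/R(\theta')\in[1-\varepsilon,1+\varepsilon]$. Order the two parameters as $\theta_-\le\theta_+$. Then $R(\theta_+)\le(1+3\varepsilon)R(\theta_-)$, and (10) gives
$$b_-(b_+-b_-)\lesssim\varepsilon\log(1+\theta_-^2)\lesssim\varepsilon\,b_-\theta_-.$$
If $\theta_-\le\varepsilon^{-1/2}$, this yields $b_+-b_-\lesssim\varepsilon(1+\theta_-)b_-\le2\sqrt\varepsilon\,b_-$. Otherwise, $b_+-b_-\le1-b_-=b_-/\theta_-\le\sqrt\varepsilon\,b_-$. Part 2 of Proposition 1 concludes the proof. ∎

## 4 Solution analysis for the sampled program

Let $\mathbf Y$ be the closure of
$$\big\{\big(z,\,K_\theta(F+H_\theta)z\big)\ :\ \theta>0,\ z^\top Z_\theta^{-1}z\le d\big\},$$
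with $Z_\theta$ evaluated at $\bar\sigma$. This set is compact by Proposition 1. It contains the contact points $(\bar z_k,\bar w_k)$ for all $\theta$ and all $\sigma\le\bar\sigma$.

**Assumption 2.** The variables $z_i$ and $w_i$ have fixed bounded densities, whose product is bounded away from zero on a neighborhood of $\mathbf Y$.

Nondegenerate Gaussian sampling qualifies, as does uniform sampling on sufficiently large centered boxes. We consider any sequence of triples $(N,M,\sigma)$ along which
$$\Lambda:=\log\big(N(\sigma^2/M)^{m/4}\big)\to\infty,\qquad\text{and we set}\qquad\rho=\Lambda/M,\quad\theta=R^{-1}(\rho).\tag{13}$$
Each of $M$ and $\sigma$ may be fixed or may vary. One can think of $e^\Lambda$ as the number of constraints whose input $w_i$ is close enough to the greedy one for the noise to matter. Once $\Lambda\ge1$, (12) gives
$$\sigma/\sqrt M\lesssim b\le\theta.\tag{14}$$

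We first show that $q_{\theta,\rho}$ is almost feasible for (1).

**Proposition 3.** *Under Assumptions 1–2 and (13), for each fixed $\delta>0$, the function $q_{\theta,\rho}-\delta b$ is feasible for (1) w.h.p.*

*Proof.* Let $q=q_{\theta,\rho}$. Dropping the second square in (8) gives
$$s_q(\omega_i)\ge\frac{\gamma\sigma^2}{M\theta}\big(2\Lambda+\log\det S-U_i\big),$$
where
$$U_i=\frac{M|\mu_i|^2}{\sigma^2}-\Big[M\theta\operatorname{Tr}(XV_i)+(M-1)\log\det S\Big]-\frac{M\theta}{\sigma^2}|w_i-K(Fz_i+\mu_i)|^2_{q_{uu}}.$$
The Gaussian sample mean $\mu_i$ is independent of $V_i$. Fix $a\in(0,1)$. We bound $\mathbb E e^{aU_i/2}$ one term at a time, integrating first over $w_i$.

- Since $w_i$ has a bounded density, the last term contributes a factor $\lesssim(\sigma^2/(aM\theta))^{m/2}$. By (14), this is $\lesssim a^{-m/2}(\sigma^2/M)^{m/4}$.
- The first term is $\chi^2_n$-distributed and contributes $(1-a)^{-n/2}$.
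- The matrix $MV_i$ is distributed as $\sum_{j=1}^{M-1}g_jg_j^\top$, with independent standard Gaussian vectors $g_j$. Hence $\mathbb E\exp(-\frac12[\,\cdots])=1$, and by Jensen's inequality the bracket contributes at most 1.

Thus $N\,\mathbb Ee^{aU_i/2}\le c_ae^\Lambda$ for a constant $c_a$. Given $\eta>0$, choose $a$ with $a(1+\eta)>1$. Markov's inequality and a union bound show that $\max_iU_i\le2(1+\eta)\Lambda$ w.h.p. On this event, (12) gives
$$-s_q(\omega_i)\le\frac{\gamma\sigma^2\rho}{\theta}\Big(2\eta+\frac{|\log\det S|}\Lambda\Big)\lesssim\Big(\eta+\frac1\Lambda\Big)b\qquad\text{for all }i.$$
Subtracting $\delta b$ from $q$ adds $(1-\gamma)\delta b$ to every slack, so it suffices to take $\eta$ small. ∎

For the opposite direction, we reproduce (11) with the sampled constraints. Importance sampling weights serve as the dual multipliers.

**Proposition 4.** *Under Assumptions 1–2 and (13), there is $\varepsilon_0\in(0,1/4]$ with the following property. Fix $\delta\in(0,1/4]$ and $C'$ with $(1-\varepsilon_0)C\preceq C'\preceq(1+\varepsilon_0)C$. Let $\rho'=(1-\delta)\rho$, $\theta'=R_{C'}^{-1}(\rho')$ and $q'=q_{\theta',\rho'}$. Then, w.h.p., every $q$ feasible for (1) satisfies*
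$$J_{C'}(q)-J_{C'}(q')\le\delta\big(b+\|Q-Q_{\theta'}\|\big).$$

*Proof.* In this proof, the matrices $P,K,H,T,S,Z$ and the contact points refer to $(\theta',C')$. By (12), $b'\asymp b$.

(i) *Change of measure.* Fix $r\in(0,1)$. For $k=1,\dots,d$, define a law $\tilde{\mathbb P}_k$ for one record as follows:

- $z$ is uniform on the ball of radius $r$ around $\bar z_k$;
- given $z$, the input $w$ is uniform on the ball of radius $r(\sigma^2/M)^{1/4}$ around $K(Fz+\bar\mu_k)$;
- independently of $(z,w)$, the noises $\xi_1,\dots,\xi_M$ are i.i.d. $\mathcal N(\bar\mu_k,\sigma^2S)$.

The pair $(z,w)$ lies within $O(r)$ of $(\bar z_k,\bar w_k)\in\sqrt{1+\varepsilon_0}\,\mathbf Y$. For small $\varepsilon_0$ and $r$, it therefore lies in the neighborhood of Assumption 2. The density $W_k$ of $\tilde{\mathbb P}_k$ with respect to the sampling law then satisfies, $\tilde{\mathbb P}_k$-almost surely,
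$$\log W_k=\sum_{j=1}^M\psi(\xi_j)+\frac m4\log\frac M{\sigma^2}+O_r(1).$$
Here $\psi$ is the log-likelihood ratio of the two Gaussian laws, and the bounded term may depend on $r$. We have $\tilde{\mathbb E}_k\psi=\mathcal I(\bar\mu_k,S)=\rho'$. Writing $\xi=\bar\mu_k+\sigma S^{1/2}g$ with $g$ standard Gaussian gives
$$\widetilde{\operatorname{Var}}_k\,\psi=\frac{\bar\mu_k^\top S\bar\mu_k}{\sigma^2}+\frac12\operatorname{Tr}\big((I-S)^2\big)\le2\rho',$$
because $S\preceq I$ and $(1-s)^2/2\le s-1-\log s$ on $(0,1]$.

Thus $\log W_k$ has mean $\log N-\delta\Lambda+O_r(1)$ and variance $O(\Lambda)+O_r(1)$. Theorem 1 applies with $t=\delta\Lambda+O_r(1)$, and its last factor tends to zero by Chebyshev's inequality. Hence, for any sequence of square-integrable test functions $f$,
$$\frac1N\sum_iW_k(\omega_i)f(\omega_i)=\tilde{\mathbb E}_kf+o_{\mathbb P}\big((\tilde{\mathbb E}_kf^2)^{1/2}\big).\tag{15}$$

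(ii) *Test functions.* Put $y_j=(Fz+\xi_j,w)$ and $G=zz^\top-\frac\gamma M\sum_jy_jy_j^\top$. For every $q$ and every record,
$$s_q=s_{q'}-\operatorname{Tr}\big((Q-Q_{\theta'})G\big)-(1-\gamma)(e-e_{\theta',\rho'}).\tag{16}$$
We have $\tilde{\mathbb E}_k\|G\|^2\lesssim1$ and, by (5),
$$\frac1d\sum_k\tilde{\mathbb E}_kG=Z-\gamma TZT^\top-\gamma\sigma^2\Pi S\Pi^\top+O(r)=(1-\gamma)C'+O(r).$$
Given $(z,w)$, the mean of $s_{q'}$ under $\tilde{\mathbb P}_k$ is $s_{q'}(z,w,\bar\mu_k,S)$. The bracket in (8) vanishes there. By (14), this mean is therefore nonnegative and
$$\lesssim r^2\sigma/\sqrt M+r^2\|H\|^2\,\|P+I/\theta'\|\lesssim r^2b.$$
The conditional variance of $s_{q'}$ is $\lesssim\sigma^2/M\lesssim b^2$. Hence $\tilde{\mathbb E}_ks_{q'}=O(r^2b)$ and $\tilde{\mathbb E}_ks_{q'}^2\lesssim b^2$.

(iii) *Summation.* Apply (15) to $1$, to $s_{q'}$ and to the entries of $G$. W.h.p., the numbers $W_k(\omega_i)$ can be normalized to weights $p_{ik}\ge0$ with total sum one, and these satisfy
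$$\sum_{i,k}p_{ik}G(\omega_i)=(1-\gamma)C'+O(r)+o_{\mathbb P}(1),\qquad\sum_{i,k}p_{ik}s_{q'}(\omega_i)=O(r^2b)+o_{\mathbb P}(b).$$
Neither sum depends on $q$. Averaging (16) with these weights shows that every feasible $q$ satisfies
$$(1-\gamma)\big(J_{C'}(q)-J_{C'}(q')\big)\le\big(O(r)+o_{\mathbb P}(1)\big)\big(b+\|Q-Q_{\theta'}\|\big).$$
It remains to take $r$ small. ∎

We can now state the main result.

**Theorem 3.** *Let Assumptions 1–2 hold, and let $\Lambda\to\infty$, $\rho$ and $\theta$ be as in (13). For every $\eta>0$, w.h.p. the sampled RLP (1) has an optimal solution, and every optimal solution satisfies*
$$\|Q-Q_\theta\|+|e-e_{\theta,\rho}|\le\eta\,\|Q^*-Q_\theta\|.$$

*Proof.* Fix a finite set $\mathcal G=-\mathcal G$ that spans the symmetric matrices and whose elements satisfy $-C\preceq\Gamma\preceq C$. Then $\|\Delta\|\lesssim\max_{\Gamma\in\mathcal G}\operatorname{Tr}(\Delta\Gamma)$ for all symmetric $\Delta$.

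Fix $\varepsilon\in(0,\varepsilon_0]$ and put $\delta=\varepsilon^2$. W.h.p., the conclusion of Proposition 3 holds, and so does that of Proposition 4 for every $C'=C+\varepsilon\Gamma$ with $\Gamma\in\mathcal G$. On this event, consider the set of feasible $q$ with
$$J(q)\ge J(q_{\theta,\rho})-\delta b.\tag{17}$$
It is closed, and it is nonempty by Proposition 3. Take $q$ in this set and $\Gamma\in\mathcal G$, and let $q'$ be as in Proposition 4. By (7), Theorem 2, and (12) applied to $(\theta',\rho',C')$,
$$J(q')=J(q_{\theta',\rho})+\frac{2\gamma\sigma^2\delta\rho}{(1-\gamma)\theta'}\le J(q_{\theta,\rho})+O(\delta b).\tag{18}$$
Combining (17), (18) and Proposition 4,
$$\varepsilon\operatorname{Tr}\big((Q-Q_{\theta'})\Gamma\big)=\big[J_{C'}(q)-J_{C'}(q')\big]-\big[J(q)-J(q')\big]\lesssim\varepsilon^2\big(b+\|Q-Q_{\theta'}\|\big).\tag{19}$$
Proposition 2 gives $\|Q_{\theta'}-Q_\theta\|\lesssim\sqrt\varepsilon\,b$. Dividing by $\varepsilon$ and maximizing over $\Gamma$, we obtain
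$$\|Q-Q_\theta\|\lesssim\sqrt\varepsilon\,b+\varepsilon\|Q-Q_\theta\|.$$
Hence $\|Q-Q_\theta\|\lesssim\sqrt\varepsilon\,b$ when $\varepsilon$ is small.

The identity in (19) and Proposition 4 now give $J(q)-J(q')\lesssim\varepsilon b$. With (17) and (18), this yields $|J(q)-J(q_{\theta,\rho})|\lesssim\varepsilon b$, and therefore $|e-e_{\theta,\rho}|\lesssim\sqrt\varepsilon\,b$.

The set defined by (17) is thus compact, so optimal solutions exist, and they all belong to it. Since $b\asymp\|Q^*-Q_\theta\|$ and $\varepsilon$ is arbitrarily small, the claim follows. ∎

To leading order, then, the error of the sampled RLP is deterministic: it is the difference between a risk-seeking and a risk-neutral Riccati solution. The parameter $\theta$ does not depend on the sampling densities, so exploring beyond $\mathbf Y$ leaves the leading error unchanged. It does depend on $C$, which plays no role in the exact RLP. By (5) and (6), scaling $C$ up decreases $\theta$, at the price of a larger set $\mathbf Y$ to cover.

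## 5 Consequences for data-driven control

We first read off the behavior of the learned policy.

**Corollary 1.** *In the setting of Theorem 3, let $Q$ be the matrix of any optimal solution to (1).*

1. *W.h.p., $\|Q-Q^*\|\asymp\min\{1,\sigma\sqrt{\Lambda/M}\}$. If $B\ne0$ and $A+BK^*$ is invertible, the same holds for $\|K_Q-K^*\|$.*
2. *If $\sigma$ is fixed, $M\to\infty$ and $(\log N)/M\to\rho_0\in(0,\infty)$, then $K_Q$ converges in probability to the LEQG gain with parameter $R^{-1}(\rho_0)$.*
3. *If $\sigma$ and $M$ are fixed and $N\to\infty$, then $Q\to L$ in probability. In particular, $K_Q\to0$ when $L_{xu}=0$.*

*Proof.* The first claim follows from Theorem 3, Proposition 1 and (12). The map $Q\mapsto K_Q$ is Lipschitz on $\{L/2\preceq Q\preceq2Q^*\}$, so $\|K_Q-K_\theta\|=o_{\mathbb P}(b)$ and $\|K_\theta-K^*\|\lesssim b$. With $q_{uu}$ the input block of $Q_\theta$,
$$q_{uu}(K_\theta-K^*)=[0\ \ I]\,(Q^*-Q_\theta)\begin{bmatrix}I\\K^*\end{bmatrix}=\gamma B^\top(P^*-D)(A+BK^*).$$
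Under the stated conditions, this has norm $\gtrsim b$ by Proposition 1. In case 2 we have $\rho\to\rho_0$. In case 3 we have $\rho\to\infty$, so $\theta\to\infty$ and $Q_\theta\to L$. ∎

For a fixed batch size and a cost without cross terms, unlimited constraints therefore switch the controller off. This is compatible with the good performance reported in [14], where $\sigma\sqrt{(\log N)/M}<4\cdot10^{-3}$ in all three experiments.

**Example: loss of stability.** Let $x^+=2x+u+\xi$, $L=C=I$ and $\gamma=0.95$. With $g=\gamma D$, equation (2) gives $P=1+4g/(1+g)$ and the closed-loop pole $2/(1+g)$. The number $g$ decreases strictly with $\theta$, and equals 1 at $\theta=\gamma-1/3$. Evaluating (6) there gives
$$R(\gamma-1/3)\approx0.548+0.0596/\sigma^2.$$
For $\sigma=1$ and any $\rho_0>0.61$ in case 2 above, the learned controller leaves the closed loop unstable w.h.p., although the optimal controller is stabilizing.

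Finally, we isolate the effect of the relaxation. Consider the maximization of $J(q)$ under either of the following families of constraints, for $i=1,\dots,N$:
$$q(z_i)\le\ell(z_i)+\gamma\inf_w\frac1M\sum_jq(x_{ij}^+,w),\tag{20}$$
$$q(z_i)\le\ell(z_i)+\frac\gamma M\sum_j\inf_wq(x_{ij}^+,w).\tag{21}$$
Program (20) is the sampled RLP with every $w$ imposed. Program (21) is the classical LP [2,4] with quadratic $v$ and $q$, after the data-free constraints $v(x)\le q(x,u)$ are imposed everywhere and $v$ is eliminated.

**Theorem 4.** *Theorem 3 and Corollary 1 hold for (20) with $\Lambda=\log N$. They hold for (21) with $\Lambda=\log N$ if $\Pi=[I\ \ K_\theta^\top]^\top$ is used in (5), and hence in (6), (7) and $\mathbf Y$.*

*Proof.* For (20), Section 3 is unchanged. For (21), define the slack at a noise law as $\ell(z)-q(z)+\gamma\mathbb E\inf_wq(Fz+\xi,w)$. Now $X=P$, and (8) holds without its first square. Bounding the infimum by the value at $w=K_\theta x^+$ turns the first equality in (11) into "$\le$", with equality at $q_{\theta,\rho}$. Only this inequality is used in the proof of Theorem 2. That theorem, (12) and Proposition 2 therefore remain valid.

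In Proposition 3, for both programs, the last term of $U_i$ is absent. Thus $N\,\mathbb Ee^{aU_i/2}\le c_aN=c_ae^\Lambda$, as before.

In Proposition 4, change the law of $z$ and of the noises only. Then $\log W_k$ again has mean $\log N-\delta\Lambda+O_r(1)$ and variance $O(\Lambda)+O_r(1)$. For index $k$, use the linear inequality obtained by choosing $w=K(Fz+\bar\mu_k)$ in (20), or $w=Kx_j^+$ in the $j$-th term of (21). Every feasible $q$ satisfies it. With these inputs in $y_j$, identity (16) and the moment estimates of step (ii) hold as stated. The remaining arguments are unchanged. ∎

With exact expectations, the relaxed and classical programs give the same policy. With sampled expectations they need not, and the relaxed program can be the more accurate one.

**Proposition 5.** *Let $n=1$, $L_{xu}=0$, $A\ne0$ and $B\ne0$. At every level $\rho>0$, the risk parameter of the relaxed programs is strictly smaller than that of the classical one. Hence, in case 2 of Corollary 1, the limiting gain of (1) and (20) lies strictly between $K^*$ and the limiting gain of (21).*

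*Proof.* Fix $\theta$ and put $g=\gamma D$ and $\tau=(1+gBL_{uu}^{-1}B^\top)^{-1}\in(0,1)$. From (2),
$$K=-g\tau L_{uu}^{-1}B^\top A,\qquad A+BK=\tau A,\qquad q_{xx}=L_{xx}+gA^2,\qquad P=L_{xx}+\tau gA^2.$$
The relaxed and classical values $S_r=(1+\theta q_{xx})^{-1}$ and $S_c=(1+\theta P)^{-1}$ thus satisfy $\tau S_c<S_r<S_c<1$. The second term of (6) is therefore strictly larger in the relaxed case.

The first term is $\theta^2D^2\phi/(2\sigma^2)$, where $\phi=FZF^\top>0$ solves
$$\big(1-\gamma\tau^2A^2(1-\theta D)^2\big)\phi=(1-\gamma)FCF^\top+\gamma\sigma^2(F\Pi)^2S.$$
The factor on the left is positive and is the same in both cases. The quantity $(F\Pi)^2S$ equals $A^2S_r$ in the relaxed case, and $\tau^2A^2S_c<A^2S_r$ in the classical case. So $R$ is pointwise larger in the relaxed case, and its inverse is smaller. Finally, $g\tau$ increases strictly with $g$, which decreases strictly with $\theta$. ∎

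## 6 Conclusions

For LQ problems with Gaussian noise, a quadratic basis and sufficiently rich independent sampling, we showed that the data-driven RLP asymptotically solves a risk-seeking LEQG problem. Its risk parameter is determined by the equation $MR(\theta)=\Lambda$, and it grows with the number of constraints. The classical LP is subject to the same effect, so the bias comes from the sampled expectations. In the scalar case without cross terms, the relaxation reduces it.

The results are asymptotic and do not cover sequences along which $\Lambda$ stays bounded above. The proofs also use Gaussian noise and independent batches in an essential way. It remains to determine which control problem is solved for other noise laws, or when constraints share data as in [13], and for which multivariable systems the comparison in Proposition 5 persists.
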